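# How Far from Submodular Is a Function with a Given Generic Submodularity Ratio?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generic submodularity ratio $\gamma$ is commonly read as a measure of closeness to submodularity. We ask within what factor a monotone function with ratio $\gamma$ can be approximated by a submodular function. For every fixed $\gamma\in(0,1)$, the worst-case factor on $n$ elements is $n^{1/3\pm o(1)}$. If only the independent sets of a matroid of rank $k$ matter, it is $\min\{k,n^{1/3}\}^{1\pm o(1)}$. The exponent does not depend on $\gamma$, and the lower bound persists when $\gamma$ tends slowly to $1$.

**Keywords:** Non-submodular function · Generic submodularity ratio · Pointwise approximation · Matroid constraint

## 1 Introduction

A monotone submodular function can be maximized over a matroid within a factor $1-e^{-1}$ [3]. Many objectives have diminishing returns only approximately, and several parameters have been proposed to describe them, including the submodularity ratio of Das and Kempe [5]. A more demanding one is the *generic submodularity ratio* $\gamma$ [9], which allows a marginal value to grow by at most a factor $1/\gamma$ as the set grows. The same condition is known as $\alpha$-submodularity [12,13] and as weak DR-submodularity [7]. Sun, Xu, Zhang and Zhou [14] use it and its continuous version to study low-adaptivity maximization over a matroid when $\gamma$ is near $1$. They present the ratio as quantifying how close a function is to being submodular.

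We take that description literally. If $\gamma$ is near $1$, is there a submodular function near $f$? If there were, non-submodular objectives of this kind would be small perturbations of submodular ones.

Related questions have a long history. Kalton and Roberts [11] proved that an additively almost modular function is close to a modular one, independently of $n$. Chierichetti et al. [4] showed that the additive analogue fails for submodularity. Dobzinski et al. [6] studied multiplicative distances between classes of valuations. A function with ratio $\gamma$ is within a factor $1/\gamma$ of a maximum of additive functions, so [1,8] give a submodular approximation within $\tilde O(\sqrt n/\gamma)$. The matching example of [1] has ratio $0$. Raising its ratio to $\gamma$ by adding a linear term puts it within $1/\gamma$ of a linear function. We know of no published lower bound that grows with $n$ for fixed $\gamma$.

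### 1.1 Our Contribution

Let $D(n,k,\gamma)$ be the smallest $D$ with the following property. For every normalized monotone $f$ on $[n]$ with generic submodularity ratio at least $\gamma$, and every matroid of rank $k$ on $[n]$, some monotone submodular $g$ satisfies
$$g(S)\le f(S)\le D\,g(S)\quad\text{for all independent sets }S.$$
The case $k=n$ asks for approximation on all subsets.

**Theorem 1.1.** *Let $z=\min\{k,n^{1/3}\}$ tend to infinity.*

*(a) If $0<\gamma\le 1-(\ln z)^{-1/2}$, then $D(n,k,\gamma)\ge z^{1-o(1)}$.*

*(b) For every $\gamma\in(0,1]$, $D(n,k,\gamma)\le\min\{k/\gamma,\ O(\gamma^{-2}n^{1/3}\log^5 n)\}$.*

*In particular, $D(n,k,\gamma)=z^{1\pm o(1)}$ for every fixed $\gamma\in(0,1)$.*

Part (a) is the main result. It shows that the ratios $0.999$ and $0.001$ allow the same distance from submodularity, up to subpolynomial factors. For $k\le n^{1/3}$, no submodular surrogate is much better in the worst case than $\max_{j\in S}f(j)$.

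For $k=n$, allowing a non-monotone $g$ changes nothing, since $g(S)$ can be replaced by $\min_{T\supseteq S}g(T)$.

### 1.2 Technical Overview

We build a *ladder*: a sequence of functions in which each marginal of one function dominates the corresponding marginals of its predecessor at all larger sets. A geometric average of a ladder has ratio at least $\gamma$.

Our ladder is large on certain sets, called rows, and small on others, called targets. Yet every submodular function that is small on the targets is, on average, small on the rows. A series composition makes the ladder long. A product increases the gap between rows and targets while limiting how many elements a set of small value can span. This limit lets us hash the construction into a ground set whose size is nearly cubic in the gap.

We borrow several ideas. Subtracting overlaps along an expander and then truncating comes from the matroids of Balcan and Harvey [2], where the exponent $1/3$ also appears; it is related to Hrushovski's predimension [10]. Minimizers are compared by the lattice argument of Topkis [15]. The basic row-and-transversal example is of the kind used in [1,4], and the reduction to equal weights in the upper bound follows the approach of [1].

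### 1.3 Organization

Section 2 gives definitions and two tools. Section 3 describes the construction. Section 4 analyzes it and proves Theorem 1.1. Section 5 concludes.

## 2 Preliminaries

Set functions of one argument are normalized and monotone. We write $f_S(X)=f(S\cup X)-f(S)$ and $S+j=S\cup\{j\}$.

**Definition 2.1.** The *generic submodularity ratio* of $f$ is the largest $\gamma\le1$ such that $f_S(j)\ge\gamma f_T(j)$ for all $S\subseteq T$ and all $j$.

The continuous ratio of [14] imposes the same condition on the multilinear extension. The two ratios are equal, because the random sets drawn from $\mathbf x\le\mathbf y$ can be coupled to be nested. Telescoping gives, for $S\subseteq T$,
$$f_T(X)\le \frac{f_S(X)}\gamma,\qquad f_S\Big(\bigcup_iX_i\Big)\le\frac1\gamma\sum_i f_S(X_i).\tag{1}$$

**Definition 2.2 (Ladder).** Consider functions defined on sets of size at most $M$. Write $u\preceq v$ if $u_T(j)\le v_S(j)$ whenever $S\subseteq T$ and $|T+j|\le M$. A *ladder* of length $L$ and range $M$ is a sequence $f_1\preceq\dots\preceq f_L$ of integer-valued functions. A set $A$ is *$b$-cheap* if $(f_i)_T(A)\le b$ for all $i$ and all $T$ with $|T\cup A|\le M$.

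The relation $\preceq$ is transitive. It implies $u\le v$ and, within the range,
$$u(X\cup X')+v(X\cap X')\le u(X)+v(X').\tag{2}$$
The *capping* of $f$ is $\bar f(S)=\min_{X\subseteq S}\{f(X)+|S\setminus X|\}$.

**Proposition 2.1.** *Capping a ladder gives a ladder with marginals in $\{0,1\}$. It preserves $b$-cheapness. For fixed $R$ and $\alpha\le1$, it also preserves the property that $f_1(S)\ge\alpha|S\cap R|$ for all $S$.*

*Proof.* Let $S\subseteq T$ and $j\notin T$. Let $X$ attain $\bar f_i(T)$ and let $X'$ attain $\bar f_{i+1}(S+j)$. Using $X\cup X'$ for $T+j$ and $X\cap X'$ for $S$, inequality (2) gives $\bar f_i\preceq\bar f_{i+1}$. Using $X\cup A$ for $T\cup A$ gives cheapness. The other claims follow directly from the definition. □

**Proposition 2.2 (Wiring).** *Let $p,\Delta\ge1$ and $M\ge2$. There are $(p\Delta M)^{O(1)}$ sites and links, each link being a $p$-tuple of distinct sites with a label in $[\Delta]$, such that:*

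*(W1) For a uniform link and a uniform position in it, the pair (site, label) is uniform.*

*(W2) Among any $12M$ or fewer links, each link can be assigned all but at most two of its sites, with no site assigned twice.*

*Proof.* Let $W=16\Delta p^2(12M)^4$, and let the sites be $[p]\times[W]$. Choose independent uniform permutations $\pi_{a,i}$ of $[W]$. The link $(a,x)\in[\Delta]\times[W]$ has label $a$ and $i$-th site $(i,\pi_{a,i}(x))$. This gives (W1).

Reveal the sites of $q\le12M$ fixed links one at a time. Each repeats an earlier site with conditional probability at most $2q/W$. Hence the probability that some $q$ links have at least $2q$ repeats is at most
$$(\Delta W)^q(pq)^{2q}(2q/W)^{2q}\le4^{-q}.$$
So for some choice of permutations, any $q\le12M$ links use at least $(p-2)q$ sites. Hall's theorem gives (W2). □

## 3 The Construction of the Non-submodular Set Function

**Definition 3.1 (Gadget).** A *gadget* of shape $r\to a$ consists of a finite set partitioned into *rows* of size $r$, a list of *targets* of size $a$, and a ladder $f_1,\dots,f_L$ with marginals in $\{0,1\}$. It has *cost* $b$ (a positive integer) and *loss* $\Lambda$ if:

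- **(G1)** $f_1(S)\ge|S\cap R|$ for every row $R$;
- **(G2)** every target is $b$-cheap;
- **(G3)** $\mathbb E\,g(R)\le\Lambda\,\mathbb E\,g(A)$ for every submodular $g$, where $R$ is a uniform row and $A$ is a uniform target.

The gadget is *dense* if $f_1(S)\ge|S|/r$ throughout its range. Its *size* is the larger of the number of elements and the number of targets.

Below, $M$ is at least $13$ and at least every row size and target size.

**Construction 1 (Basic gadget and repetition).** The *basic gadget* has $a$ rows of size $r$. Its targets are all sets with exactly one element in each row. Its ladder is the single function $f_1(S)=\max_R|S\cap R|$.

The *$Q$-fold repetition* of a gadget consists of $Q$ disjoint copies, with all their rows and with the sum of their ladders. Its targets are all unions of one target from each copy.

The next construction makes new sets cheap while keeping the ladder property.

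**Construction 2 (Graft).** The input is a wiring together with the following data.

- A ground set is partitioned into *cells*, and each cell belongs to a site.
- Each link has a *row of ports* at each of its sites. A port $e$ carries a nonempty set $B_e$, of size at most $M$, inside one cell of that site. Ports in the same row use different cells.
- The ground set has a ladder $v_1,\dots,v_L$ of range $M^3$. Each $v_i$ is a sum of functions on the individual cells. Every $B_e$ is $b$-cheap, where $b\ge1$ is an integer.
- The ports of each link have a ladder $h_1,\dots,h_L$ of range $12M$, with $h_1(Y)\ge|Y\cap R|$ for each row of ports $R$.

For a set $Y$ of ports, let $Y_\kappa$ be its part in link $\kappa$. Put $B(Y)=\bigcup_{e\in Y}B_e$ and $H_i(Y)=\sum_\kappa h_i(Y_\kappa)$. Let $\tau(S)$ count the cells met by $S$, and set
$$P_i=v_i+(4L+1)b\,\tau,\qquad c_i=18b(L+i).$$
For $|S|\le M$, the output is $\phi_i(S)=\min_{|Y|\le12M}\delta_i(S,Y)$, where
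$$\delta_i(S,Y)=c_iH_i(Y)+P_i(S\cup B(Y))-\sum_{e\in Y}P_i(B_e).$$

Call the graft *simple* if every $h_i$ is the indicator of nonemptiness and $v_L$ has marginals at most $1$. In that case we also define $\phi_{L+1}$ by the same formulas, with $v_{L+1}=0$ and $h_{L+1}=h_L$.

The next two constructions take gadgets $G,G'$ of range $M^3$. Their ladders are $(f_i),(f'_i)$, their lengths $L,L'$, their costs $b,b'$, and their losses $\Lambda,\Lambda'$. Both constructions use a wiring in which $p$ is the number of rows of $G'$ and the labels are the targets of $G$.

**Construction 3 (Series).** Let $G$ have shape $r\to a$ and $G'$ have shape $a\to a'$. Put a copy of $G$ at each site. A link with label $A$ maps the $i$-th row of $G'$ bijectively onto the copy of $A$ at its $i$-th site. The new rows are the rows of the copies of $G$. The new targets are the images of the targets of $G'$ under all links. Perform two grafts.

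1. The cells are the copies of $G$, and $v_i$ is the sum of the copies of $f_i$. A link with label $A$ has one port at each of its sites, carrying the copy of $A$. Every $h_i$ is the indicator of nonemptiness. This simple graft gives $\phi_1,\dots,\phi_{L+1}$.
2. The cells are single elements, $v_i=0$, and the cheapness parameter is $1$. The ports of a link are the elements of $G'$, each carrying its image, and $h_i=10f'_i$. This graft gives $\psi_1,\dots,\psi_{L'}$.

The new ladder is the capping of
$$\phi_1,\ \dots,\ \phi_L,\ \phi_{L+1}+\psi_1,\ \dots,\ \phi_{L+1}+\psi_{L'}.$$

**Construction 4 (Product).** Let $G$ be dense of shape $r\to r$, let $G'$ have shape $m\to m$, and let $L=L'$. Put $m$ copies of $G$ at each site. These are the cells, and $v_i$ is the sum of the copies of $f_i$.

The ports of a link are the elements of $G'$, with $h_i=f'_i$. If the link has label $A$, then the $y$-th port of its $i$-th row carries $A$ in the $y$-th copy at its $i$-th site.

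A new row is the union of the $m$ copies of one row of $G$ at one site. The new targets are the sets $B(X)$, for all links and all targets $X$ of $G'$. The new ladder is the capping of $\phi_i+\lceil b/m\rceil\tau$.

**Construction 5 (Compression).** Take $\gamma\in(0,1)$ and a dense gadget on a set $E$, with shape $r\to r$, $r\ge3$, length $L\ge4$ and range $3r^2$. Let $K$ be the least even integer that is at least $\log_2|E|+2$.

Give each $e\in E$ the set $C_e$ formed by $K$ independent uniform draws from $N=[44Kr^3]$. Put $C(Y)=\bigcup_{e\in Y}C_e$. Let $\mathcal D$ consist of the sets $Y$ within the range that satisfy $f_3(Y)\le r$. For $S\subseteq N$ and $3\le i\le L$, define
$$\eta_i(S,Y)=Kf_i(Y)-K|Y|+|S\cup C(Y)|,\qquad u_i(S)=\min_{Y\in\mathcal D}\eta_i(S,Y).$$
For $i>L$ put $u_i(S)=|S|$. The output is
$$f=\min\{u,\ Kr/2-1\},\qquad\text{where}\quad u=(1-\gamma)\sum_{i\ge4}\gamma^{i-4}u_i.$$

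## 4 Analysis

We analyze the constructions in order.

**Lemma 4.1.** *The $Q$-fold repetition of a gadget with cost $b$ and loss $\Lambda$ has cost $Qb$ and loss $1+\Lambda/Q$. The basic gadget has unlimited range, cost $1$ and loss $1+r/a$.*

*Proof.* Only (G3) needs proof. Let $X=A_1\cup\dots\cup A_Q$ be a uniform target, and let $R_i$ be an independent uniform row of copy $i$. Apply (G3) in copy $i$ to $g_{X\setminus A_i}$, conditionally on the other targets. This gives
$$\mathbb E\,g(R_i)\le\mathbb E\,g(X)+\Lambda\,\mathbb E\,g_{X\setminus A_i}(A_i).$$
Average over $i$ and use $\sum_i g_{X\setminus A_i}(A_i)\le g(X)$.

A single row with its singletons as targets satisfies (G3) with $\Lambda=r$. The same argument with $Q=a$ therefore applies to the basic gadget. □

**Lemma 4.2.** *In Construction 2 the following hold for $|S|\le M$. In a simple graft, (a)–(c) also hold for $i=L+1$.*

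*(a) An inclusion-minimal minimizer $Y$ of $\delta_i(S,\cdot)$ has $|Y|\le6|S|$. Each of its ports shares its cell with an element of $S$ or with another port of $Y$.*

*(b) $\phi_i(S)\ge v_i(S)-b\tau(S)$. If $S$ lies in one site, then $\phi_i(S)=P_i(S)$.*

*(c) If $X$ is a $b'$-cheap set of at most $M$ ports of one link, then every subset of $B(X)$ is $54Lbb'$-cheap for the $\phi_i$.*

*(d) $\phi_1,\dots,\phi_L$ is a ladder of range $M$.*

*(e) In a simple graft, $\phi_{L+1}\preceq\phi_{L+1}$ and $\phi_L\preceq\phi_{L+1}+|\cdot|$.*

*Proof.* Put $\mu=(4L+2)b$, so that $3\mu\le c_i\le54Lb$. Inserting a port $e$ into $Y$ changes $\delta_i(S,Y)$ by $c_i(H_i)_Y(e)$ minus the *gain*
$$P_i(B_e)-(P_i)_{S\cup B(Y)}(B_e).$$
Call the insertion *late* if $S\cup B(Y)$ already meets the cell of $e$. By cheapness, a late insertion has gain in $[4Lb,\mu]$. Any other insertion has gain $0$.

*(a) and (b).* Apply (W2) to the links occurring in a set $Y$ of at most $12M$ ports. Insert first the ports at assigned sites. They use distinct cells, so at most $\tau(S)$ of them are late. At most $2H_i(Y)$ ports remain. Hence
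$$\delta_i(S,Y)\ge P_i(S)+\mu\big(H_i(Y)-\tau(S)\big),$$
which gives the inequality in (b).

If $S$ lies in one site, the late ports of the first group lie in one row. Then at most $3H_i(Y)$ insertions are late, so $\delta_i(S,Y)\ge P_i(S)=\delta_i(S,\emptyset)$. This completes (b) and shows that $\phi_i$ is normalized. It is clearly monotone and integer-valued.

By the displayed bound, a minimizer has $H_i(Y)\le\tau(S)$, and thus at most $3\tau(S)$ late ports. A port that is alone in a cell missed by $S$ can be deleted without increasing $\delta_i$. A minimal minimizer has no such port, so at least half of its ports are late. This proves (a).

*(c).* Let $Y$ be a minimal minimizer for $T$, and let $Z\subseteq B(X)$. Gains are nonnegative, so
$$\phi_i(T\cup Z)\le\delta_i(T,Y\cup X)\le\phi_i(T)+c_ib'.$$

*(d).* Let $S\subseteq T$, $j\notin T$ and $|T+j|\le M$. Take minimal minimizers $Y$ of $\delta_i(T,\cdot)$ and $Y'$ of $\delta_{i+1}(S+j,\cdot)$. By (a), $|Y\cup Y'|\le12M$. Set
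$$x=\delta_i(T,Y\cup Y')-\delta_i(T,Y),\qquad x'=\delta_{i+1}(S,Y')-\delta_{i+1}(S,Y\cap Y').$$
Evaluate both differences by inserting $Y'\setminus Y$ in the same order, and put $\theta=2L/(2L+1)$. We have $c_i\le\theta c_{i+1}$ and $H_i\preceq H_{i+1}$. An insertion that is late for $x'$ is late for $x$, and $4Lb=\theta\mu$. Therefore $x\le\theta x'\le\max\{x',0\}$. Moreover,
$$
\begin{aligned}
(\phi_i)_T(j)&\le x+(P_i)_{T\cup B(Y\cup Y')}(j),\\
(\phi_{i+1})_S(j)&\ge\max\{x',0\}+(P_{i+1})_{S\cup B(Y')}(j).
\end{aligned}
$$
The first line uses $Y\cup Y'$ as a candidate for $T+j$. The second uses both $Y'$ and $Y\cap Y'$ as candidates for $S$. All sets involved have size at most $M+12M^2\le M^3$, so $P_i\preceq P_{i+1}$ finishes the proof.

*(e).* Repeat the proof of (d) with $i=L$, using $P_L\preceq P_{L+1}+|\cdot|$. Then repeat it with both indices equal to $L+1$ and with $\theta=1$. The latter is valid because $H_{L+1}$ and $P_{L+1}$ are submodular and all late gains are equal. □

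In the series composition, the main point is the junction between the two grafts.

**Lemma 4.3.** *Construction 3 gives a gadget of shape $r\to a'$, range $M$, length $L+L'$, cost $54Lb+540L'b'$ and loss $\Lambda\Lambda'$.*

*Proof.* By Proposition 2.1 we may argue before capping. Property (G1) follows from monotonicity and Lemma 4.2(b), applied to the part of $S$ in one site. Property (G2) follows from Lemma 4.2(c), applied to both grafts. By (W1), a uniform row of $G'$ in a uniform link is a uniform target of $G$ at a uniform site. The two inequalities (G3) therefore multiply.

By Lemma 4.2(d,e), it remains to show $\phi_L\preceq\phi_{L+1}+\psi_1$. Let $S\subseteq T$, $j\notin T$ and $|T+j|\le M$. If $(\psi_1)_S(j)\ge1$, Lemma 4.2(e) applies. Suppose instead that $(\psi_1)_S(j)=0$. We show that $(\phi_L)_T(j)=0$.

Let $Y$ be a minimal minimizer for $\psi_1(S+j)$. Some port of $Y$ carries $j$, since otherwise $Y$ would witness $\psi_1(S)<\psi_1(S+j)$. With $\mu$ taken in the second graft, deleting $Y_\kappa$ saves at least $30\mu f'_1(Y_\kappa)$ and forfeits gains of at most $\mu|Y_\kappa|$. Hence $|Y_\kappa|\ge30f'_1(Y_\kappa)$. By (G1), every nonempty $Y_\kappa$ meets at least $30$ rows.

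Let $Z$ consist of the ports of the first graft that correspond to the rows met by $Y$. Then $|Z|\le6M$ and $j\in B(Z)$. Call a port of $Z$ *good* if its site meets $S$ or holds another port of $Z$. By Lemma 4.2(a) for $Y$, only a port at the site of $j$ can fail to be good. So every link occurring in $Z$ has at least $29$ good ports.

Now work in the first graft. Let $Y'$ be a minimal minimizer for $\phi_L(T)$, and suppose that $q$ links occur in $Z$ but not in $Y'$. Insert $Z\setminus Y'$ into $Y'$, taking the ports of these $q$ links last.

At least half of their good ports are late. Indeed, at a site holding several of them, all but at most one are late. At a site holding exactly one, that port is late because it is good.

The total gain is therefore at least $14q\cdot4Lb$, while $c_LH_L$ increases by $36Lbq$. Since $j\in B(Z)$,
$$\phi_L(T+j)\le\delta_L(T,Y'\cup Z)\le\phi_L(T).\qquad\square$$

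**Lemma 4.4.** *Construction 4 gives a dense gadget of shape $rm\to rm$, range $M$, length $L$, cost $55Lbb'+m$ and loss $\Lambda\Lambda'$.*

*Proof.* Again we argue before capping. The ladder property follows from Lemma 4.2(d) and the submodularity of $\tau$. Property (G1) follows from Lemma 4.2(b). A new target meets $m$ cells, so Lemma 4.2(c) bounds its marginal by $54Lbb'+b+m$.

For (G3), first apply the inequality of $G$ to the submodular function that evaluates $g$ on the union of the $m$ copies of a set at one site. Then use (W1), and apply the inequality of $G'$ to $Y\mapsto g(B(Y))$.

Finally, the density of $G$ and Lemma 4.2(b) give
$$|S|/r\le v_1(S)\le\phi_1(S)+b\tau(S)\le m\big(\phi_1(S)+\lceil b/m\rceil\tau(S)\big).\qquad\square$$

Compression removes the range restriction and makes the ground set small.

**Lemma 4.5.** *Let the gadget in Construction 5 have cost $b$ and loss $\Lambda$. With positive probability, the output $f$ has generic submodularity ratio at least $\gamma$, and any submodular $g$ with $g\le f\le Dg$ on sets of size at most $Kr$ must have*
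$$D\ge\frac{r}{4\Lambda\,(b+\gamma^{L-3}r)}.$$

*Proof.* **Overlaps.** Put $o(Y)=K|Y|-|C(Y)|$, which is monotone in $Y$. For $X\subseteq E$ with $|X|=q\le2r$, let
$$\operatorname{cl}(X)=\{e:(f_2)_X(e)=0\}.$$
Since $f_1\preceq f_2$, any set between $X$ and $\operatorname{cl}(X)$ within the range has $f_1$-value at most $q$. By density it has size at most $rq<3r^2$. Hence $|\operatorname{cl}(X)|\le rq$.

Reveal the at most $Krq$ draws belonging to $\operatorname{cl}(X)$ one at a time. For $q\ge1$,
$$\Pr\big[o(\operatorname{cl}(X))\ge Kq/2\big]\le\binom{Krq}{Kq/2}\Big(\frac{Krq}{|N|}\Big)^{Kq/2}\le\Big(\frac{4\mathrm eKr^3}{|N|}\Big)^{Kq/2}\le2^{-Kq}.$$
There are at most $|E|^q$ choices of $X$, and $\sum_{q\ge1}|E|^q2^{-Kq}<1$. Fix an outcome in which none of these events occurs.

Members of $\mathcal D$ have size at most $r^2$. If $Y$ is a union of two of them, then $f_2(Y)\le2r$ by (2). Greedily choosing elements of $Y$ with positive $f_2$-marginal gives a set $X$ with $|X|\le f_2(Y)$ and $Y\subseteq\operatorname{cl}(X)$. Thus, for every such $Y$,
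$$o(Y)\le\tfrac K2f_2(Y),\qquad\text{and so}\qquad\eta_i(S,Y)\ge\tfrac K2f_i(Y).\tag{3}$$
In particular each $u_i$ is normalized. Its marginals lie in $\{0,1\}$, and $u\ge u_3$.

**The ratio.** Inequality (2) and the submodularity of coverage give, for $3\le i<i'\le L$ and $Y,Y'\in\mathcal D$,
$$\eta_i(S\cup S',Y\cup Y')+\eta_{i'}(S\cap S',Y\cap Y')\le\eta_i(S,Y)+\eta_{i'}(S',Y').\tag{4}$$
Let $S\subseteq T$ and $j\notin T$. If $u(T)\ge Kr/2-1$, then $f_T(j)=0$ and there is nothing to prove. Otherwise $u_3(T+j)\le Kr/2$. Let $Y^*$ be an inclusion-maximal minimizer for $u_3(T+j)$.

Let $Y$ be a minimizer for $u_i(S')$, where $S'\subseteq T+j$ and $4\le i\le L$. By (4),
$$\eta_3(T+j,Y^*\cup Y)\le\eta_3(T+j,Y^*)\le Kr/2.$$
Then (3) shows that $Y^*\cup Y\in\mathcal D$, and maximality gives $Y\subseteq Y^*$.

Unions of such minimizers therefore stay in $\mathcal D$. Applying (4) to minimizers for $u_i(T)$ and $u_{i+1}(S+j)$ gives
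$$(u_i)_T(j)\le(u_{i+1})_S(j)\qquad(4\le i<L).$$
For $i\ge L$ this holds because the right side is $1$. Summing with the geometric weights gives $u_S(j)\ge\gamma u_T(j)$. Since $u(S)\le u(T)$, the inequality survives truncation.

**The gap.** Let $R$ be a row and $Y\in\mathcal D$. Then $R\in\mathcal D$ and $f_2(R\cup Y)\le f_3(Y)+|R\setminus Y|$. By (3) and (G1),
$$\eta_3(C(R),Y)=Kf_3(Y)+K|R\setminus Y|-o(R\cup Y)\ge\tfrac K2\big(f_3(Y)+|R\setminus Y|\big)\ge Kr/2.$$
So $f(C(R))\ge Kr/4$. For a target $A$, the choice $Y=A$ gives $f(C(A))\le Kb+\gamma^{L-3}Kr$.

All these sets have size at most $Kr$. Applying (G3) to $Y\mapsto g(C(Y))$ yields
$$Kr/4\le D\,\mathbb E\,g(C(R))\le D\Lambda K\,(b+\gamma^{L-3}r).\qquad\square$$

One more lemma is needed for the upper bound. Let $f$ have ratio at least $\gamma$ on $[n]$. Call $B$ *$s$-solid* if $f(X)\ge s|X|$ for all $X\subseteq B$. Put $\ell=\lceil\log_22n\rceil$ and $d=7(n\ell)^{1/3}/\gamma$.

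**Lemma 4.6.** *For every $s>0$ and every integer $q\ge1$, there is a submodular $g\le\min\{f,sn\}$ that vanishes wherever $f<s$ and satisfies $g(B)\ge sq/(8\ell d)$ for every $s$-solid $B$ of size $q$.*

*Proof.* Scale so that $s=1$. If there are no solid sets of size $q$, take $g=0$. Otherwise, for each distribution over such sets $B$, we find a suitable $g$ from a finite family with $\mathbb E\,g(B)\ge q/(8\ell d)$. The minimax theorem then gives a convex combination that works for every $B$.

Let $p_j=\Pr[j\in B]$, and let $p(X)=\sum_{j\in X}p_j$. Elements with $p_j\le1/(2n)$ have total mass at most $q/2$. So there are a set $U$ and a number $\pi>0$ with $\pi<p_j\le2\pi$ on $U$ and $\sigma:=p(U)\ge q/(2\ell)$. Every $j\in U$ has $f(j)\ge1$.

Repeatedly remove from $U$ a nonempty *block* $U_i$ with $|U_i|\ge d\,f(U_i)$, always choosing one of smallest value, until none remains. The values $f(U_i)$ are nondecreasing and sum to at most $n/d$.

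Let $\mathcal P$ be the truncated partition matroid on $U$ in which $X$ is independent if $|X|\le q$ and $|X\cap U_i|\le f(U_i)$ for all $i$. Every set $B\cap U$ is independent. Call an independent set $X$ *bad* if $f(X)<|X|/(2d)$. Let $Z$ be the union of a maximal disjoint family of bad sets, and put
$$g(S)=\frac1{2d}\operatorname{rank}_{\mathcal P}\big((S\cap U)\setminus Z\big).$$
Maximality gives $g\le f$. Also $g\le n$, and $g$ vanishes where $f<1$. Since $\mathbb E\,g(B)=(\sigma-p(Z))/(2d)$, it suffices to prove $p(Z)\le\sigma/2$.

For a bad set $X$ of the family, let $X'$ be its part in the blocks of value at most $f(X)$. Then $|X\setminus X'|<d\,f(X)$, since otherwise $X\setminus X'$ would have been available as a further block of value at most $f(X)$. Hence $|X'|>|X|/2$. The union $Z'$ of the sets $X'$ therefore satisfies $p(Z)\le4p(Z')$.

Let $C$ contain each block independently with probability $\rho=\min\{1,\gamma d\sigma/(16n)\}$. By (1), $\mathbb E f(C)\le\sigma/16$. Solidity and (1) give
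$$p(Z')\le\mathbb E f(B\cap Z')\le\frac\sigma{16}+\frac{2\pi}\gamma\sum_{j\in Z'}\mathbb E f_C(j).\tag{5}$$

If $\rho=1$, the last sum is zero. Otherwise write $X_i=X'\cap U_i$, so that $|X_i|\le f(X)$. Revealing the blocks in order and using (1),
$$f(X)\ge\mathbb E f(X'\cap C)\ge\rho\gamma\sum_i\mathbb E f_C(X_i).$$
Consequently
$$\sum_{j\in X'}\mathbb E f_C(j)\le\frac{f(X)^2}{\rho\gamma}\le\frac{q|X|}{4d^2\rho\gamma}.$$
Sum over the disjoint bad sets and use $\pi|U|\le\sigma$. The last term of (5) is then at most $8nq/(\gamma d)^3\le\sigma/16$. Thus $p(Z')\le\sigma/8$ in both cases, as required. □

We can now assemble the main result.

*Proof of Theorem 1.1.* **(a)** Fix an integer $t\ge2$. Put $w=\lceil2(\ln z)^{3/4}\rceil$ and $L=w^2$. For large $z$,
$$w^{O(w)}=z^{o(1)},\qquad\gamma^{L-3}\le1/z.$$
Let $m$ be the largest multiple of $w^w$ not exceeding $z^{1/(t+2)}$, and let $r=m^t$. We proceed in four steps.

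1. Compose in series the basic gadgets of shapes $m/w^{i-1}\to m/w^i$ for $i=1,\dots,w$. The result has length $w$, loss $(1+w)^w$ and cost $w^{O(w)}$.
2. Take its $w^w$-fold repetition. This has shape $m\to m$, cost $w^{O(w)}$ and loss $1+(1+1/w)^w<4$.
3. Compose $w$ such gadgets in series. The result $G'$ has shape $m\to m$, length $L$, loss at most $4^w$ and cost $b'=w^{O(w)}$.
4. Start from the one-element gadget with $f_1=\dots=f_L=|\cdot|$, and take the product with $G'$ a total of $t$ times.

The final gadget is dense, with shape $r\to r$ and length $L$. Its loss is $z^{o(1)}$, and its cost is at most $m(56Lb')^t=m\,z^{o(1)}$.

We next bound its size. Series compositions and products are nested to depth at most $2w+t$. To finish with range $3r^2$, we build each input with the cube of the range required of its output. Every range used thus has logarithm at most $3^{2w+t}\log(3r^2)=z^{o(1)}$.

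Basic gadgets have log-size $O(m\log m)$. By Proposition 2.2, the log-size of a series composition or product is at most a constant times the sum of $\log M$ and the log-sizes of its inputs. The repetition multiplies log-size by $O(w^w)$. Hence the final log-size, and therefore $K$, is at most $m\,z^{o(1)}$.

For large $z$ it follows that $Kr\le z\le k$ and $44Kr^3\le z^3\le n$. Apply Construction 5, pad the ground set with elements of marginal zero, and take the uniform matroid of rank $k$. Lemma 4.5 gives
$$D(n,k,\gamma)\ge m^{t-1}z^{-o(1)}=z^{(t-1)/(t+2)-o(1)}.$$
Since $t$ is arbitrary, (a) follows.

**(b)** By (1), the function $\max_{j\in S}f(j)$ achieves the factor $k/\gamma$.

For the other bound, let $g$ be the sum of the functions of Lemma 4.6 over all powers of two $q\le n$ and all $s\in2^{\mathbb Z}$. Fix $S$ and $q$. Terms with $s>f(S)$ vanish. Terms with $s\le f(S)/n$ sum to at most $2f(S)$. At most $\ell$ terms remain, each at most $f(S)$. Thus $g(S)\le\ell(\ell+2)f(S)$.

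Conversely, suppose $f(S)>0$. Order $S$, and let $x_j$ be the marginal of $j$ given its predecessors. These numbers sum to $f(S)$, and $f(X)\ge\gamma\sum_{j\in X}x_j$ for every $X\subseteq S$. For some $q$, the $q$-th largest $x_j$ is at least $f(S)/(q(1+\ln n))$. After rounding down to powers of two, $S$ therefore contains an $s$-solid set of size $q$ with
$$sq\ge\frac{\gamma f(S)}{4(1+\ln n)}.$$
Hence $g(S)=\Omega\big(\gamma f(S)/(\ell^2d)\big)$. The function $g/(\ell(\ell+2))$ approximates $f$ on all sets within $O(\ell^4d/\gamma)=O(\gamma^{-2}n^{1/3}\log^5n)$. □

## 5 Conclusions

We determined, up to subpolynomial factors, how far a function with a fixed generic submodularity ratio can be from every submodular function. The distance is $1$ at $\gamma=1$, and it is $\min\{k,n^{1/3}\}^{1\pm o(1)}$ for every fixed $\gamma\in(0,1)$. Constant-factor guarantees for this class therefore cannot in general be obtained by replacing the objective with a pointwise close submodular function, even on feasible sets alone.

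We have not optimized the subpolynomial factors. It remains open how fast $1-\gamma$ must tend to zero for the distance to stay bounded.

## References

1. Badanidiyuru, A., Dobzinski, S., Fu, H., Kleinberg, R., Nisan, N., Roughgarden, T.: Sketching valuation functions. In: Proceedings of SODA, pp. 1025–1035 (2012)
2. Balcan, M.-F., Harvey, N.J.A.: Submodular functions: learnability, structure, and optimization. SIAM J. Comput. **47**, 703–754 (2018)
3. Călinescu, G., Chekuri, C., Pál, M., Vondrák, J.: Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput. **40**, 1740–1766 (2011)
4. Chierichetti, F., Dasgupta, A., Kumar, R.: On additive approximate submodularity. arXiv:2010.02912 (2020)
5. Das, A., Kempe, D.: Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. In: Proceedings of ICML, pp. 1057–1064 (2011)
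6. Dobzinski, S., Feige, U., Feldman, M., Paes Leme, R.: Are gross substitutes a substitute for submodular valuations? arXiv:2102.13343 (2021)
7. El Halabi, M., Jegelka, S.: Optimal approximation for unconstrained non-submodular minimization. In: Proceedings of ICML (2020)
8. Goemans, M.X., Harvey, N.J.A., Iwata, S., Mirrokni, V.: Approximating submodular functions everywhere. In: Proceedings of SODA, pp. 535–544 (2009)
9. Gong, S., Nong, Q., Liu, W., Fang, Q.: Parametric monotone function maximization with matroid constraints. J. Global Optim. **75**, 833–849 (2019)
10. Hrushovski, E.: A new strongly minimal set. Ann. Pure Appl. Logic **62**, 147–166 (1993)
11. Kalton, N.J., Roberts, J.W.: Uniformly exhaustive submeasures and nearly additive set functions. Trans. Am. Math. Soc. **278**, 803–816 (1983)
12. Lehmann, B., Lehmann, D., Nisan, N.: Combinatorial auctions with decreasing marginal utilities. Games Econ. Behav. **55**, 270–296 (2006)
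13. Roughgarden, T., Talgam-Cohen, I., Vondrák, J.: When are welfare guarantees robust? arXiv:1608.02402 (2016)
14. Sun, X., Xu, D., Zhang, D., Zhou, Y.: An adaptive algorithm for maximization of non-submodular function with a matroid constraint. In: CSoNet 2020, LNCS 12575, pp. 3–13 (2020)
15. Topkis, D.M.: Minimizing a submodular function on a lattice. Oper. Res. **26**, 305–321 (1978)
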